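\documentclass{article}
\usepackage{amsmath,amssymb}
\def\gringo{{\sc gringo}}
\def\HTA{\emph{HTA\/}}
\def\num{\overline}
\def\ar{\leftarrow}
\def\rar{\rightarrow}
\def\no{\mathit{not}\ }
\def\Inf{\mathit{inf}}
\def\Sup{\mathit{sup}}
\def\gm{\mathfrak M}
\def\cV{\mathcal V}
\def\cK{\mathcal K}
\def\bV{\mathbf V}
\def\bW{\mathbf W}
\def\bX{\mathbf X}
\def\bY{\mathbf Y}
\def\bZ{\mathbf Z}
\def\St{\mathit{St}}
\def\SM{\mathit{SM}}
\def\Ch{\mathit{Ch}}
\def\head#1{\medskip\noindent{\bf #1}}

\title{Four Transformations Are Complete for the\\
Equivalence of Safe Mini-GRINGO Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly equivalent rewriting preserves the stable models of a program, but
many changes that preserve stable models are not of this kind. We show that
three more transformations close the gap for safe mini-\gringo\ programs,
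given a decidable order on terms in which numerals precede symbolic
constants. Two safe programs have the same stable models for every finite
input iff they are connected by finitely many steps of four kinds, taken in
either direction: deduction in Lifschitz's system \HTA, unfolding, double
negation of an atom outside positive recursion, and adding a locally
stratified definition. The programs need not be tight or stratified, and
their stable models may be infinite. Safe programs with private predicates
are connected iff there is a hyperarithmetical bijection between their stable
models that preserves visible atoms. None of the four kinds of steps can be
omitted. Completeness is relative to two undecidable conditions,
provability in \HTA\ and local stratification. No decidable class of
definitions suffices in general, but a few explicit forms suffice for
programs that can be grounded without evaluating negation.
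\end{abstract}

\section{Introduction}

An answer set programmer who modifies a program needs to know that its stable
models have not changed. One way to find out is to check that the old rules
are strongly equivalent to the new ones (Lifschitz et al.\ 2001). For the
language mini-\gringo, Lifschitz (2021) designed a deductive system, \HTA,
that serves this purpose.

That method can fail for two reasons. First, \HTA\ is incomplete. Lifschitz
showed that adding the rule
\begin{equation}\label{ce2}
p(X)\ar X+\num1>\num0
\end{equation}
to the program
\begin{equation}\label{ce1}
p(\num0),\qquad p(X+\num1)\ar p(X)
\end{equation}
is a strongly equivalent transformation that \HTA\ cannot justify. Second,
a correct modification need not be strongly equivalent. In the program
$$
t(X,Y)\ar e(X,Y),\qquad t(X,Z)\ar t(X,Y)\land e(Y,Z)
$$
we can replace the second body by $e(X,Y)\land t(Y,Z)$, and the stable model
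will be the same for every set of facts about~$e$. But the two programs behave
differently in the presence of the facts $t(a,b)$, $e(b,c)$.

The first obstacle can be removed by making the deductive system stronger.
Fandinno and Lifschitz (2023) obtained a system that is complete for strong
equivalence by allowing rules with infinitely many premises. No strengthening
that is sound for strong equivalence can remove the second.

In this paper we remove both obstacles without changing \HTA. We combine it
with three familiar transformations: unfolding, inserting a double negation,
and adding a definition. Our main theorem says that whenever two safe programs
have the same stable models for all finite inputs, a finite sequence of these
transformations and their inverses leads from one to the other. The four
transformations thus play the same part for safe programs as Tietze
transformations play for finite presentations of groups. We also determine
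what they can do for programs with different private predicates.

Equivalence of safe programs is $\Pi^1_1$-hard, so some side condition has to
be equally hard. Here it is the local stratification of definitions. It is
needed only in a few fixed forms if the programs can be grounded without
evaluating negation.

Each of the four transformations is known. The work closest to ours in spirit
is by Lierler (2019), who combines strong equivalence with explicit
definitions to justify particular rewritings. Unfolding and folding go back to
Burstall and Darlington (1977) and Tamaki and Sato (1984). Their soundness for
stable models was studied by Aravindan and Dung (1995) and by Roychoudhury et
al.\ (2002), and limits on their power by Zhu (1994). Brass and Dix (1997)
characterize the stable semantics of finite ground programs by
transformations. Pettorossi and Proietti (2008) study replacement rules for
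definite programs in which equivalence in the least model is a side
condition. The system {\sc anthem} verifies equivalence of mini-\gringo\
programs by reasoning about their completions; it requires tightness or local
tightness, and the absence of private recursion (Fandinno et al.\ 2023; 2025).
We know of no earlier set of transformations that has been proved complete for
the stable models of unstratified programs with variables and arithmetic.

After a review of background material, we define the transformations in
Section~\ref{sec:conv} and state the completeness theorems in
Section~\ref{sec:thms}. They are proved in Sections~\ref{sec:proof}
and~\ref{sec:private}. Section~\ref{sec:limits} shows that the set of
transformations cannot be reduced and that safety cannot be dropped.
Section~\ref{sec:future} lists open questions.

\section{Background}

\subsection{Programs and Inputs}

We use the syntax and semantics of mini-\gringo\ described by Lifschitz
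(2021, Section~2) and Fandinno et al.\ (2020, Sections~2 and~3).
\emph{Precomputed terms} are numerals, symbolic constants, $\Inf$ and $\Sup$.
As in the latter paper, they are totally ordered so that $\Inf$ comes first,
then the numerals in their usual order, then the symbolic constants, and
then $\Sup$. We assume throughout that this order is decidable.

A \emph{predicate} is a symbolic constant together with an arity. We fix a
finite, possibly empty, set of \emph{input predicates}; they are not allowed
in heads of rules. An \emph{input} is a finite set of precomputed atoms with
input predicates. The stable models of a program $\Pi$ \emph{for an input}~$I$
are the stable models of $\Pi\cup I$. It is convenient to allow a rule to
occur in a program more than once.

\subsection{Deductive System HTA}

The translation $\tau^*$ turns rules into sentences with two sorts,
\emph{generic} and its subsort \emph{integer}. It is based on formulas
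$\mathit{val}_t(Z)$, which say that $Z$ is a value of the term~$t$. If $t$
contains no operations then $\mathit{val}_t(Z)$ is $Z=t$. Otherwise it is an
existential formula that is built from comparisons, quantifies over integers
only, and entails that $Z$ and all variables of $t$ are integers. A comparison
$t_1\prec t_2$ is translated as
\begin{equation}\label{comp}
\exists Z_1Z_2(\mathit{val}_{t_1}(Z_1)\land\mathit{val}_{t_2}(Z_2)\land
Z_1\prec Z_2).
\end{equation}

The system \HTA\ is two-sorted intuitionistic logic with equality, extended by
\begin{itemize}
\item[A.] the schema $F\lor(F\rar G)\lor\neg G$;
\item[B.] universal axioms saying that comparisons satisfy excluded middle
and describe a total order with endpoints $\Inf$ and $\Sup$;
\item[C.] the true comparisons, and true negated comparisons, between
precomputed terms;
\item[D.] the true sentences of integer arithmetic.
\end{itemize}
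It proves $\neg F\lor\neg\neg F$, and it proves that $F\rar G\lor\neg G$ is
equivalent to $F\land\neg\neg G\rar G$. If \HTA\ proves
$\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ then $\Pi_1$ and $\Pi_2$ are strongly
equivalent (Lifschitz 2021, Section~4).

When the letters $M$, $N$ are used as variables in a rule, the conjunctive
terms $M=M+\num0$, $N=N+\num0$ are understood. They restrict these variables
to numerals.

\subsection{Flat Rules and Safe Rules}\label{ssec:flat}

A body is \emph{flat} if all arguments of its atoms are variables. A rule is
\emph{flat} if its body is flat and its head is either empty or an atom
$p(\bV)$, where $\bV$ is a tuple of distinct variables. To get the \emph{flat
form} of a rule, replace every argument $t$ of the head, and every argument
$t$ of a body atom that is not a variable, by a new variable $Z$, and add
$Z=t$ to the body. Then replace $\{p(\bV)\}\ar B$ by
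$p(\bV)\ar B\land\no\no p(\bV)$. The translation of a rule is equivalent in
\HTA\ to the translation of its flat form. We identify a flat rule $H\ar B$
with the universal closure of $B\rar H$, reading \emph{not} as $\neg$, the
empty head as~$\bot$, and comparisons as~(\ref{comp}). This sentence is
intuitionistically equivalent to the result of applying $\tau^*$, and it is
classically equivalent to a universal sentence.

An atom in a body is \emph{positive} if it is not preceded by \emph{not}.
Let $\Pi$ be flat, let $I$ be an input, and let $S$ be a set of precomputed
atoms. By $L(\Pi,S)$ we denote the least set that includes $I$ and is closed
under the ground instances of $\Pi$, when negated literals are evaluated in
$S$ and the empty head is treated as an additional atom. Then $S$ is a stable
model for $I$ iff $L(\Pi,S)=S$.

This can be restated as follows. A \emph{derivation in} $S$ is a finite
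sequence of ground instances of rules such that all their bodies are true in
$S$, and every positive non-input atom of a body is the head of an earlier
instance. The set $S$ is a stable model of $\Pi$ for some input iff
\begin{itemize}
\item[(S1)] $S$ contains finitely many input atoms,
\item[(S2)] $S$ satisfies all ground instances of the rules of $\Pi$, and
\item[(S3)] every non-input atom of $S$ is the last head of a derivation
in~$S$.
\end{itemize}
That input is then the set of input atoms of $S$. Under a G\"odel numbering,
(S1)--(S3) become an arithmetical formula $\St_\Pi(S)$ with a set variable.

The variables \emph{bound} in a rule are defined recursively. A variable $X$
is bound if
\begin{itemize}
\item it occurs in the scope of an operation, or
\item it is an argument of a positive atom of the body, or
\item the body contains $X=t$ or $t=X$, where $t$ is a bound variable or is
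not a variable.
\end{itemize}
A program is \emph{safe} if all variables in its rules are bound. The first
clause makes this condition weaker than the usual one; for instance,
rule~(\ref{ce2}) is safe. Flattening preserves safety. If an assignment
satisfies the body of a safe flat rule, in any structure, then each of its
values is an integer, a constant of the rule, or an argument of a positive
atom of the body.

\section{Conversions}\label{sec:conv}

Let $\cV$ be a finite set of predicates, called \emph{visible}, that includes
the input predicates. All other predicates are \emph{private}. We consider
four kinds of steps. The last three apply to flat programs.

\head{Deduction.} Replace $\Pi$ by $\Pi'$ if \HTA\ proves
$\tau^*\Pi\leftrightarrow\tau^*\Pi'$.

\head{Unfolding.} Let $p$ be a non-input predicate, and let
$p(\bV_i)\ar B_i$ ($1\le i\le m$, $m\ge0$) be all rules of the program with
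$p$ in the head. Replace a rule $H\ar p(\bZ)\land B$ by the $m$ rules
$H\ar B_i(\bZ)\land B$. Here $B_i(\bZ)$ is obtained from $B_i$ by substituting
$\bZ$ for $\bV_i$ and new variables for the others. The inverse step is called
\emph{folding}.

\head{Double negation.} In a rule with head predicate $p$, replace a positive
atom $q(\bZ)$ by $\no\no q(\bZ)$, provided that the positive dependency graph
has no path (even of length~0) from $q$ to $p$. The edges of this graph go
from the head predicate of each rule to the predicates of its positive atoms.

\head{Definition.} Add a \emph{definition}: a finite, locally stratified set
$\Delta$ of flat rules with nonempty heads, whose head predicates are private
and do not occur in the program. These predicates, and atoms that contain
them, are called \emph{new}.

\medskip
Local stratification (Przymusinski 1988) is understood as follows. For every
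input $I$, ordinals can be assigned to the new precomputed atoms so that,
in every ground instance whose comparisons are true and whose positive input
atoms belong to $I$, the ordinal of the head is at least the ordinal of each
new atom in the body, and is greater if that atom is negated.

A \emph{conversion} is a finite sequence of steps and inverses of steps. We
write $\Pi\approx_\cV\Pi'$ if there is a conversion from $\Pi$ to $\Pi'$. The
intermediate programs are not required to be safe.

\head{Proposition.} \emph{For every input, steps of the first three kinds
preserve the set of stable models. After a definition step, dropping the new
atoms is a bijection onto the stable models of the original program.}

\medskip\noindent\emph{Proof.}
For deduction, this follows from the soundness of \HTA.

Unfolding does not change $L(\Pi,S)$. An application of a new rule can be
replaced by two applications of old rules. Conversely, in a finite proof tree
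the premise $p(\bZ)$ of the replaced rule is obtained by one of the rules
$p(\bV_i)\ar B_i$. These two applications can be merged, and we continue by
induction on the height of the tree.

For double negation, let $Q$ be the set of predicates reachable from $q$. The
rules with heads in $Q$ are not changed, so $L(\Pi,S)$ and $L(\Pi',S)$ agree
on~$Q$. If one of these sets is $S$ then both agree with $S$ on $q$.
Each is then closed under the rules of the other program, and they are equal.

The claim about definitions follows from the splitting theorem (Lifschitz and
Turner 1994), since the new atoms are uniquely determined by induction on
their ordinals.\hfill$\Box$

\medskip
One form of definition will be important. Let $E(\bX,\bY)$ be a flat body that
consists of comparisons and positive input atoms, where $\bX$ and $\bY$ are
tuples of the same length. For each input, it defines a relation on tuples;
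its other variables are read existentially. We call $E$ \emph{well-founded} if
that relation has no infinite path, for any input. In that case the rules
\begin{equation}\label{yablo}
\begin{array}{l}
y(\bX,\bW)\ar s(\bX,\bW)\land\no z(\bX,\bW),\\
z(\bX,\bW)\ar E(\bX,\bY)\land y(\bY,\bW)
\end{array}
\end{equation}
form a definition of $y$ and $z$. Indeed, if the value of $\bX$ has rank
$\alpha$, assign $2\cdot\alpha$ to the $z$-atom and $2\cdot\alpha+1$ to the
$y$-atom. We call~(\ref{yablo}) a \emph{Yablo definition}, because it follows
the pattern of Yablo's paradox (Yablo 1993). The connection between paradoxes
of this kind and well-foundedness is known in philosophical logic (Halbach et
al.\ 2003).

The following relations are defined by well-founded bodies:
\begin{itemize}
\item[(E1)] $M\mapsto N$ if $\num0\le N<M$;
\item[(E2)] $X\mapsto Y$ if $X<Y\land p(\dots,Y,\dots)$, for an input
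predicate $p$ and a fixed argument position; likewise with $X>Y$;
\item[(E3)] $(X,M)\mapsto(X,N)$ if $\Inf<X<N<M$;
\item[(E4)] $(X,M)\mapsto(X,N)$ if $M<N<X<c$, where $c$ is the least symbolic
constant (if there is one);
\item[(E5)] the empty relation on tuples of length~0, defined by any of these
unsatisfiable bodies: $N<X<N+\num1$; $c\le N$, where $c$ is a symbolic
constant or $\Sup$; $c<X<c'$, where no precomputed term lies between $c$
and~$c'$.
\end{itemize}
A definition is \emph{elementary} if its new atoms are never negated, or if it
is a Yablo definition for one of these bodies.

\section{Proving Equivalence}\label{sec:thms}

\noindent{\bf Theorem 1.} \emph{Let $\Pi_1$ and $\Pi_2$ be safe programs whose
predicates all belong to~$\cV$. They have the same stable models for every
input iff $\Pi_1\approx_\cV\Pi_2$.}

\medskip
Call a safe program \emph{terminating} if some algorithm computes, for every
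input~$I$, a finite set of atoms that includes $I$ and is closed under the
flat form of the program with its constraints and negated literals deleted.
Bottom-up instantiation that ignores negation is such an algorithm if it
always halts.

\head{Theorem 2.} \emph{If the programs in Theorem~1 are terminating and have
the same stable models for every input, then they are connected by a
conversion in which all definitions are elementary.}

\medskip
Now allow private predicates in $\Pi_1$ and $\Pi_2$. Let $\SM(\Pi)$ be the set
of stable models of $\Pi$ for all inputs, viewed as a set of sets of G\"odel
numbers. A function is \emph{hyperarithmetical} if its graph is $\Delta^1_1$.

\head{Theorem 3.} \emph{For safe programs $\Pi_1$ and $\Pi_2$,
$\Pi_1\approx_\cV\Pi_2$ iff there is a hyperarithmetical bijection from
$\SM(\Pi_1)$ to $\SM(\Pi_2)$ that leaves the visible part of every stable
model unchanged.}

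\medskip
Without the word ``hyperarithmetical,'' this condition is visible equivalence
(Janhunen 2006) for all inputs.

\head{Corollary.} \emph{Let $\Pi_1$ and $\Pi_2$ be safe programs, and assume
that every set of atoms is the visible part of at most countably many stable
models of~$\Pi_1$. Then $\Pi_1\approx_\cV\Pi_2$ iff the programs are visibly
equivalent for all inputs.}

\medskip
The assumption holds if all stable models are finite. It also holds if the
visible part of a stable model determines its private part. When both programs
have the latter property, they are connected iff their stable models have the
same visible parts, whether or not private predicates are recursive.

\head{Example.} We add rule~(\ref{ce2}) to program~(\ref{ce1}), omitting the
deduction steps that only flatten rules. Begin with the definition
$$
q(\num0)\ar p(\num0),\qquad q(X+\num1)\ar q(X)\land p(X+\num1).
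$$
Add the trivial rules $p(\num0)\ar p(\num0)$ and
$p(X+\num1)\ar q(X)\land p(X+\num1)$, and fold them into $p(X)\ar q(X)$. Now
deduction removes $p$ from the two rules for~$q$. Since $q$ no longer depends
on $p$, the folded rule can be replaced by
\begin{equation}\label{exlink}
p(X)\ar\no\no q(X).
\end{equation}
Next add the definition
$$
y(M)\ar M\ge\num0\land\no q(M)\land\no z(M),\qquad
z(M)\ar\num0\le N<M\land y(N),
$$
and then four constraints, in this order:
$$
\begin{array}{ll}
1. & \ar z(M-\num1)\land\no z(M),\\
2. & \ar M\ge\num0\land\no q(M)\land\no z(M),\\
3. & \ar y(X),\\
4. & \ar z(X).
\end{array}
$$
Constraints 1, 3 and 4 are added by deducing their unfolded forms and folding.
Constraint~2 is deduced: its body gives $M>\num0$, $\neg q(M-\num1)$ and
$\neg z(M-\num1)$, hence $y(M-\num1)$, hence $z(M)$, a contradiction.
Rule~(\ref{ce2}) follows from constraints 2 and~4 and rule~(\ref{exlink}). Add
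it, and undo all previous steps in reverse order. They remain legal, because
$p$ was never unfolded and~(\ref{ce2}) has no atoms in its body.

\section{Proof of Theorems 1 and 2}\label{sec:proof}

The ``if'' part of Theorem~1 follows from the proposition. We prove the other
part together with Theorem~2. For Theorem~2, read ``elementary definition''
for ``definition'' throughout this section.

\subsection{Review: Existentially Closed Models and Arithmetic}
\label{ssec:review}

Let $T$ be a classical first-order theory, and let $T_\forall$ be the set of
its universal consequences. (A subsort can be treated here as a separate sort
with an injection into the larger sort.) A model $\gm$ of $T_\forall$ is
\emph{existentially closed} if every existential formula with parameters from
$\gm$ that holds in an extension satisfying $T_\forall$ holds in~$\gm$. We use
the following facts (Hodges 1993, Chapter~8).
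\begin{itemize}
\item[(R1)] Every model of $T_\forall$ has an existentially closed extension.
\item[(R2)] Existentially closed models satisfy all $\forall\exists$
consequences of $T$.
\item[(R3)] If an existential formula $F(\bZ)$ is false of a tuple in an
existentially closed model, then there is an existential formula $G(\bZ)$,
true of that tuple, such that $T$ entails $\neg(F\land G)$.
\end{itemize}
We also need two facts about Peano arithmetic PA and the system ACA$_0$ of
arithmetical comprehension.
\begin{itemize}
\item[(R4)] Every $\Sigma^0_1$ formula is equivalent in PA to an existentially
quantified polynomial equation (Gaifman and Dimitracopoulos 1982).
\item[(R5)] For every $\Sigma^1_1$ sentence there is a primitive recursive
tree such that ACA$_0$ proves that the sentence holds iff the tree has an
infinite path (Simpson 2009, Lemma~V.1.4).
\end{itemize}

\subsection{Plan of the Proof}

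Write $\Pi\approx\Pi'$ if $\Pi\approx_\cV\Pi'$ for every choice of $\cV$. This
holds as soon as it holds for one $\cV$ that contains all predicates of both
programs, because the other predicates in a conversion can be renamed.

\head{Lemma 1.} \emph{Let $\Pi$, $\Pi'$, $\Delta$ be flat programs such that
the head predicates of $\Delta$ occur neither in $\Pi$ nor in $\Pi'$. If
$\Pi\approx\Pi'$ then $\Pi\cup\Delta\approx\Pi'\cup\Delta$. The converse holds
if $\Delta$ is a definition.}

\medskip\noindent\emph{Proof.}
Take a conversion in which the visible predicates are exactly the input
predicates and those of $\Pi$ and $\Pi'$. Rename its other predicates so that
they do not occur in $\Delta$, and add $\Delta$ to every program. All steps
remain legal: $\Delta$ has no rules for predicates of the conversion, and it
does not mention any predicate that is introduced or removed. For the
converse, add $\Delta$, convert, and remove~$\Delta$.\hfill$\Box$

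\medskip
A flat constraint $K$ is \emph{admissible} for a flat program $\Pi$ if
$\Pi\approx\Pi\cup\{K\}$. By Lemma~1, flat programs related by $\approx$ have
the same admissible constraints. In particular, finitely many admissible
constraints can be added one after another, and that does not change the set
of admissible constraints.

\head{Lemma 2.} \emph{Admissibility for a flat program $\Pi$ has the following
properties.
\begin{itemize}
\item[(a)] A flat constraint that follows classically from Groups B--D, $\Pi$
and admissible constraints is admissible.
\item[(b)] If the constraints obtained by unfolding an atom in $K$ are
admissible then so is $K$.
\item[(c)] Let $Q$ be a finite set of non-input predicates, and let $h_p$, for
$p\in Q$, be a predicate of the same arity as $p$. For a body $B$, let $B^h$
be the conjunction of the literals $\no\no h_q(\bZ)$ over the positive atoms
$q(\bZ)$ of $B$ with $q\in Q$. Assume that the constraint
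\begin{equation}\label{prem}
\ar B\land B^h\land\no h_p(\bV)
\end{equation}
is admissible for every rule $p(\bV)\ar B$ of $\Pi$ with $p\in Q$. Then the
constraints $\ar p(\bV)\land\no h_p(\bV)$ $(p\in Q)$ are admissible.
\end{itemize}}

Part (c) is a form of fixpoint induction (Park 1969).

Let $P$ be a finite set of non-input predicates that includes those of a flat
program $\Pi$. Choose a new predicate $p'$ for each $p\in P$. For a body $B$,
let $B'$ be the result of priming the non-input predicates in its positive
atoms. We define four sets of rules:
\begin{itemize}
\item $\Pi^r$ consists of the rules $p'(\bV)\ar B'$, for all rules
$p(\bV)\ar B$ of $\Pi$;
\item $\Pi^+$ consists of the rules $p'(\bV)\ar B'\land p(\bV)$, for the same
rules;
\item $\cK(\Pi)$ consists of the constraints of $\Pi$, the constraints
$\ar B\land\no p(\bV)$ for all rules $p(\bV)\ar B$ of $\Pi$, and
\begin{equation}\label{check}
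\ar p(\bV)\land\no p'(\bV)\qquad(p\in P);
\end{equation}
\item $\Ch$ consists of the rules $p(\bV)\ar\no\no p(\bV)$ for $p\in P$.
\end{itemize}
Both $\Pi^r$ and $\Pi^+$ are elementary definitions. The next lemma turns a
program into one that guesses a set of atoms and checks that it is stable.

\head{Lemma 3.} $\Pi\cup\Pi^+\approx\Ch\cup\Pi^r\cup\cK(\Pi)$.

\head{Lemma 4.} \emph{Let $\Pi_1$, $\Pi_2$ be safe flat programs (terminating,
in the case of Theorem~2), and let $P$ be the set of their non-input
predicates. If $\SM(\Pi_1)\subseteq\SM(\Pi_2)$ then all members of
$\cK(\Pi_2)$ are admissible for $\Pi_1\cup\Pi_2^r$.}

\medskip
The theorems follow from these lemmas. Flatten both programs, and choose
disjoint sets of primed predicates for them. Add to $\Pi_1$ the definition
$\Pi_2^r$, then the constraints $\cK(\Pi_2)$ (Lemma~4), and then the
definition $\Pi_1^+$. By Lemmas~3 and~1, the result can be converted into
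$$
\Ch\cup\Pi_1^r\cup\cK(\Pi_1)\cup\Pi_2^r\cup\cK(\Pi_2).
$$
By symmetry, $\Pi_2$ can be converted into the same program.

It remains to prove Lemmas 2--4.

\subsection{Proof of Lemma 2}

(a) A classical proof uses finitely many admissible constraints, and we may
assume that they belong to $\Pi$. Let $F^k$ be the result of inserting
$\neg\neg$ after each universal quantifier in $F$. If $K$ is classically
derivable from a set of sentences~$F$, then $\neg\neg K^k$ is
intuitionistically derivable from the sentences $F^k$ (Kuroda 1951). If $F$ is
in Group~D then so is $F^k$. Each of the other premises is the universal
closure of a formula without $\forall$, so it implies $F^k$
intuitionistically. Finally, $K$ is the universal closure of a negated formula
without~$\forall$, so $\neg\neg K^k$ implies $K$ intuitionistically. Thus $K$
can be added by deduction.

(b) Add the unfolded constraints and fold them.

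(c) We may assume that the constraints~(\ref{prem}) belong to $\Pi$. Let $b$
be a new predicate of arity~0, and let $\Delta$ be the definition
$$
b\ar p(\bV)\land\no h_p(\bV)\qquad(p\in Q).
$$
For each rule $p(\bV)\ar B$ with $p\in Q$, the formula
$B\land\neg h_p(\bV)\rar b$ is derivable in \HTA\ from $\Delta$
and~(\ref{prem}). Indeed, apply $\neg F\lor\neg\neg F$ to each atom $h_q(\bZ)$
of~$B^h$. If the second case holds for all of them then~(\ref{prem}) gives a
contradiction. Otherwise we have $q(\bZ)\land\neg h_q(\bZ)$ for one of them,
and $\Delta$ gives $b$.

Let $\Pi^\circ$ be obtained from $\Pi$ by replacing each of these rules with
$$
p(\bV)\ar B\land\no\no h_p(\bV),\qquad p(\bV)\ar B\land b.
$$
By considering the cases $\neg h_p(\bV)$ and $\neg\neg h_p(\bV)$, we see that
a deduction step leads from $\Pi\cup\Delta$ to $\Pi^\circ\cup\Delta$. Now
unfold $p(\bV)$ in each rule of~$\Delta$. The resulting rules have the forms
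$$
b\ar B\land\no\no h_p(\bV)\land\no h_p(\bV),\qquad
b\ar B\land b\land\no h_p(\bV).
$$
They are provable, and we can delete them. Hence
$\Pi\cup\Delta\approx\Pi^\circ$.

The program $\Pi^\circ$ has no rules for $b$. By (b), the constraint $\ar b$
is admissible for it, and consequently for $\Pi\cup\Delta$. By (a), the
constraints $\ar p(\bV)\land\no h_p(\bV)$ are admissible for $\Pi\cup\Delta$.
By Lemma~1, they are admissible for $\Pi$.

\subsection{Proof of Lemma 3}

Add to $\Pi\cup\Pi^+$ the provable rules $p(\bV)\ar B'\land p(\bV)$, one for
each rule of~$\Pi^+$, and fold them into the rules
\begin{equation}\label{link}
p(\bV)\ar p'(\bV)\qquad(p\in P).
\end{equation}
Given~(\ref{link}), a body $B'$ implies $B$, and then it implies $p(\bV)$ by
the corresponding rule of $\Pi$. So we can replace $\Pi^+$ by $\Pi^r$. After
that, only primed predicates and input predicates are reachable from $p'$, and
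double negation turns~(\ref{link}) into
\begin{equation}\label{link2}
p(\bV)\ar\no\no p'(\bV)\qquad(p\in P).
\end{equation}

Apply Lemma~2(c) with $Q=P$ and $h_p=p'$. For a rule of $\Pi$,
constraint~(\ref{prem}) follows classically from $\Pi^r$. For a
rule~(\ref{link2}), it is logically valid. Thus we can add
constraints~(\ref{check}). From~(\ref{check}) and~(\ref{link2}) we deduce
$\Ch$. In the presence of $\Ch$, a rule $p(\bV)\ar B$ with $p\in P$ is
intuitionistically equivalent to $\ar B\land\no p(\bV)$. We arrive at
$\Ch\cup\Pi^r\cup\cK(\Pi)$ together with the constraints
$$
\ar p'(\bV)\land\no p(\bV)\qquad(p\in P),
$$
which replace~(\ref{link2}). These can be deleted, because they are admissible
for $\Ch\cup\Pi^r\cup\cK(\Pi)$. To see this, apply Lemma~2(c) to the primed
predicates, with $h_{p'}=p$. Its premises follow classically from $\cK(\Pi)$.

\subsection{Generic Models}\label{ssec:generic}

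To prove Lemma~4, we characterize admissible constraints semantically. Form a
sequence of programs
$$
\Pi_1\cup\Pi_2^r=\Gamma_0\subseteq\Gamma_1\subseteq\cdots,
$$
in which each program extends the previous one by a definition. The predicates
\emph{available} at stage~0 are the input predicates, the members of $P$, and
their primed copies. Each definition uses available predicates and makes some
previously unused predicates available. There are countably many definitions,
so we can arrange that every definition over the predicates available at some
stage is eventually added, up to renaming its new predicates.

From now on, a constraint is \emph{admissible} if, for some $n$, its
predicates are available at stage $n$ and it is admissible for $\Gamma_n$. By
Lemma~1, it is then admissible at every stage at which its predicates are
available. The rules for an available predicate never change, so Lemma~2 holds
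for this notion too, with the union of the programs $\Gamma_n$ as $\Pi$.

Let $T$ be the classical theory whose axioms are Groups B--D, the rules of all
programs $\Gamma_n$, and all admissible constraints. A \emph{generic model} is
an existentially closed model of $T_\forall$.

\head{Lemma 5.} \emph{
\begin{itemize}
\item[(a)] A flat constraint is admissible iff it holds in all generic models.
\item[(b)] In a generic model, a non-input atom is true iff it is the head of
an instance of a rule whose body is true.
\item[(c)] For every formula $F(\bX)$ there is a predicate $d$ such that
$d(\bX)\leftrightarrow F(\bX)$ holds in all generic models.
\item[(d)] Let $H_p(\bV)$, for $p\in P$, be formulas. Assume that for each
rule $p(\bV)\ar B$ of $\Pi_1$, in all generic models, $B$ together with the
formulas $H_q(\bZ)$ for its positive non-input atoms $q(\bZ)$ implies
$H_p(\bV)$. Then $p(\bV)\rar H_p(\bV)$ holds in all generic models.
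\item[(e)] Let $E$ be a well-founded body (one of (E1)--(E5), in the case of
Theorem~2) that defines a transitive relation in a generic model $\gm$. Then
every nonempty set of tuples definable in $\gm$ with parameters has an element
with no $E$-successor in that set.
\end{itemize}}

\noindent\emph{Proof.}
(a) Admissible constraints are universal consequences of $T$. If a constraint
is not admissible then, by Lemma~2(a), its body is satisfied in some model
of~$T$. The body is existential, so it is satisfied in a generic extension,
which exists by (R1).

(b) Rules are universal, so they hold in generic models. Suppose that
$p(\mathbf a)$ is true but none of the bodies $B_i(\bZ)$ of the rules for $p$
can be satisfied with $\bZ=\mathbf a$. By (R3), some existential formula
$G(\bZ)$ is true of $\mathbf a$ and is inconsistent, relative to $T$, with
every $B_i(\bZ)$. In the presence of Groups B--D, an existential formula is
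equivalent to a disjunction of existentially quantified flat bodies. Indeed,
integer variables can be represented using $N=N+\num0$, negated comparisons can
be replaced by the opposite comparisons, and arguments of atoms can be moved
into equalities. This equivalence uses only universal axioms, so it holds in
generic models. We may therefore take $G$ to be a flat body. The constraints
$\ar B_i(\bZ)\land G$ are admissible by Lemma~2(a). Then $\ar p(\bZ)\land G$ is
admissible by Lemma~2(b), which contradicts~(a).

(c) This is the construction of Lloyd and Topor (1984), which was used in
unfold/fold proofs by Pettorossi and Proietti (2000). Atomic formulas are
expressed by flat bodies. Negation, conjunction and existential quantification
are expressed by the one-rule definitions
$$
d(\bX)\ar\no d_1(\bX),\qquad d(\bX)\ar d_1(\bX)\land d_2(\bX),\qquad
d(\bX)\ar d_1(\bX,Y).
$$
The claim follows from (b) by induction on $F$.

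(d) Represent each $H_p$ by a predicate $h_p$ according to (c), and apply (a)
and Lemma~2(c).

(e) By (c), the set has the form $\{\mathbf a:s(\mathbf a,\mathbf w)\}$ for
some predicate $s$ and parameters $\mathbf w$, which we suppress. Consider
definition~(\ref{yablo}). By (b), $\gm$ satisfies
$$
y(\bX)\leftrightarrow s(\bX)\land\neg z(\bX),\qquad
z(\bX)\leftrightarrow\exists\bY(E(\bX,\bY)\land y(\bY)).
$$
An element of the set satisfies $y$ or $z$, so in either case some
$\mathbf a$ satisfies~$y$. Then $\mathbf a$ is in the set, and
$z(\mathbf a)$ is false. Suppose that $\mathbf a$ has an $E$-successor
$\mathbf b$ in the set. Then $y(\mathbf b)$ is false, so $z(\mathbf b)$ is
true. By transitivity $z(\mathbf a)$ is true, a contradiction.\hfill$\Box$

\subsection{Proof of Lemma 4}\label{ssec:l4}

By Lemma~5(a), it is enough to show that $\cK(\Pi_2)$ holds in every generic
model~$\gm$. The formulas constructed below do not depend on $\gm$.

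Choose a finite set $C$ of non-numerals that contains $\Inf$, $\Sup$ and the
symbolic constants occurring in terms of $\Pi_1$ and $\Pi_2$. By enlarging
$C$, we can ensure that between adjacent members of $C$ there are either no
symbolic constants or infinitely many. Relations (E1)--(E5) are transitive in
$\gm$, so Lemma~5(e) applies to them. For (E5), it says that these bodies are
unsatisfiable in $\gm$.

\medskip\noindent\emph{Step 1: the integers of $\gm$.}
By the universal axioms of Group~D, the integers of $\gm$ form a discretely
ordered ring. By (E1), every nonempty definable set of nonnegative integers
has a least element. So the nonnegative integers, with all their subsets
definable in $\gm$, form a model of ACA$_0$. This model satisfies every true
$\Pi^0_2$ sentence. Indeed, by (R4) such a sentence is equivalent in PA to an
$\forall\exists$ sentence from Group~D, and (R2) applies.

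\medskip\noindent\emph{Step 2: the order of $\gm$.}
Every non-integer $x\ne\Inf$ is greater than all integers. Otherwise (E3)
gives a least integer $n>x$, and then $x=n-1$ by (E5). The members of $C$ are
not integers, by (E5) and because there is no least integer. They are ordered
correctly by Group~C.

Let $c<c'$ be adjacent members of $C$ with no symbolic constants between them.
Then $\gm$ has no non-integer $x$ between them. If $c\ne\Inf$, this follows
from (E5). If $c=\Inf$ then $c'$ is the least symbolic constant, and every
pair $(x,n)$ would have an (E4)-successor $(x,n+1)$, contrary to Lemma~5(e).

\medskip\noindent\emph{Step 3: encoding.}
Let $A$ consist of the members of $C$ and the arguments of true input atoms.
By (E2), every nonempty definable subset of $A$ has a least and a greatest
element. Let $D$ be the set of non-integers in $A$, and let $U$ be the union
of $D$ with the integers. Let \emph{next} be a predicate that represents the
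successor relation of $D$, and consider the definition
\begin{equation}\label{rank}
\begin{array}{l}
r(X,N)\ar X=\Inf\land N=\num0,\\
r(Y,N)\ar r(X,M)\land\mathit{next}(X,Y)\land N=M+\num1.
\end{array}
\end{equation}
By Lemma~5(b) and induction along $D$, the predicate $r$ is an increasing
bijection from $D$ onto an interval $\{0,\dots,k\}$ of integers of $\gm$.

The G\"odel numbering, carried out in the arithmetic of $\gm$, gives
\emph{internal} precomputed terms, atoms, instances and derivations. We
identify internal numerals with integers of $\gm$. By Step~1, internal terms
are totally ordered as described in Section~2.1. There is an internal
increasing sequence $t_0,\dots,t_k$ of non-numerals such that $t_i=c$ whenever
$c\in C$ and $r(c,i)$. Indeed, by Step~2, terms need to be inserted between
adjacent members of $C$ only if there are infinitely many symbolic constants
between them. In that case the existence of increasing sequences of every
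length between them is a true $\Pi^0_2$ sentence.

Take the sequence with the least code. Let $e$ be the function on $U$ that
fixes integers and maps $x\in D$ to $t_i$ if $r(x,i)$. It is definable without
parameters, fixes~$C$, and preserves the order. Let $S$ be the set of the
$e$-images of those true atoms whose predicate is an input predicate or
belongs to $P$, and whose arguments belong to $U$.

If the variables of a comparison of $\Pi_1$ or $\Pi_2$ have values in $U$ then
so do all witnesses for~(\ref{comp}). Consequently, for rules of these
programs:
\begin{itemize}
\item[(i)] an assignment with values in $U$ satisfies the body in $\gm$ iff
its $e$-image is an internal instance whose body is true in $S$.
\end{itemize}
By safety,
\begin{itemize}
\item[(ii)] every internal instance whose body is true in $S$ is the $e$-image
of such an assignment;
\item[(iii)] if an assignment satisfies the body in $\gm$, and the arguments
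of the positive non-input atoms belong to $U$, then all its values belong
to~$U$.
\end{itemize}

\noindent\emph{Step 4: $\St_{\Pi_1}(S)$ holds in $\gm$.}
The integers in $A$ are bounded, and $e(D)$ is listed by an internal sequence.
This gives (S1). Condition (S2) follows from (i) and (ii), since $\gm$
satisfies $\Pi_1$. Let $H_p(\bV)$ say that the members of $\bV$ belong to $U$
and the image of $p(\bV)$ is the last head of an internal derivation in $S$.
These formulas satisfy the assumption of Lemma~5(d). Indeed, by (iii) and (i),
the given assignment yields an internal instance whose body is true in $S$,
and we append that instance to the concatenation of the derivations of its
positive non-input atoms. Hence (S3) holds. Furthermore, the arguments of
\emph{all} true atoms with predicates from $P$ belong to $U$.

\medskip\noindent\emph{Step 5: $\St_{\Pi_2}(S)$ holds in $\gm$.}
Consider Theorem~1 first. The idea of using induction along a suitably chosen
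recursive well-founded relation goes back to Kreisel et al.\ (1960). By
assumption, the $\Sigma^1_1$ sentence
$$
\exists S(\St_{\Pi_1}(S)\land\neg\St_{\Pi_2}(S))
$$
is false. So the tree associated with it by (R5) has no infinite path. By
(R4), the relation ``$N$ belongs to the tree and properly extends $M$'' is
defined, provably in PA, by a body $E$ consisting of comparisons. This body is
well-founded, and its relation is transitive in $\gm$. If $\St_{\Pi_2}(S)$
were false in $\gm$ then, by Steps~1 and~4, the tree would have an infinite
path definable in $\gm$. Every node on that path has an $E$-successor on the
path, contrary to Lemma~5(e).

For Theorem~2 we argue differently. Take an algorithm witnessing that $\Pi_1$
is terminating. It halts on every input, and whatever it returns includes the
input and is closed. These are true $\Pi^0_2$ sentences, so they hold in
$\gm$. Apply the algorithm in $\gm$ to the input atoms of $S$. By (S3) and
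induction along derivations, $S$ is included in the resulting finite set. Hence
$S$ is coded by a number. For sets coded by numbers, (S2) is $\Pi^0_1$ and
(S3) is $\Sigma^0_1$. So the true sentence ``every finite set that satisfies
$\St_{\Pi_1}$ satisfies $\St_{\Pi_2}$'' is $\Pi^0_2$, and it holds in~$\gm$.

\medskip\noindent\emph{Step 6: $\cK(\Pi_2)$ holds in $\gm$.}
Let an assignment satisfy the body of a rule of $\Pi_2$ in $\gm$. By Step~4
and (iii), its values belong to $U$. By (i) and condition (S2) for $\Pi_2$,
the head is nonempty and true. This takes care of all constraints
except~(\ref{check}).

If $p(\mathbf a)$ is true and $p\in P$ then its image belongs to $S$, so it is
the last head of an internal derivation from $\Pi_2$. By (ii) and (i), each
instance in that derivation is the image of an assignment that satisfies the
body $B$ of the corresponding rule. By induction on the position in the
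derivation, these assignments satisfy $B'$ and make the primed heads true,
because $\gm$ satisfies $\Pi_2^r$. In particular, $p'(\mathbf a)$ is true.
This completes the proof of Theorems~1 and~2.

\section{Proof of Theorem 3 and the Corollary}\label{sec:private}

\subsection{Review: Hyperarithmetical Sets}

We use three results of effective descriptive set theory (Moschovakis 2009,
Sections~4D, 4F and~7B).
\begin{itemize}
\item[(H1)] The image of a $\Delta^1_1$ set under a $\Delta^1_1$ injection is
$\Delta^1_1$.
\item[(H2)] A $\Delta^1_1$ relation with countable sections is the union of a
uniformly $\Delta^1_1$ sequence of relations with at most one point in each
section.
\item[(H3)] Every $\Delta^1_1$ set has a recursive Borel code.
\end{itemize}
Borel codes can be written using only the sets $\{S:j\in S\}$ and unions of
complements. So (H3) gives the following. For every $\Delta^1_1$ relation
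$\Phi(n,S)$ there are recursively enumerable relations $R_0$, $R_1$ and a
recursive function $\rho$ such that $R_1$ has no infinite path, and
$\Phi(n,S)$ holds iff $\rho(n)$ belongs to the unique set $v$ satisfying
\begin{equation}\label{borel}
m\in v\ \Longleftrightarrow\
\exists j(R_0(m,j)\land j\in S)\lor\exists j(R_1(m,j)\land j\notin v).
\end{equation}
The connection between hyperarithmetical sets and locally stratified programs
is due to Blair et al.\ (1995).

\subsection{Proof of Theorem 3}

By the proposition, every step of a conversion determines a bijection between
stable models that preserves visible parts. Its graph is arithmetical. The
composition of these bijections has a $\Sigma^1_1$ graph and an arithmetical
domain, so it is hyperarithmetical.

Conversely, let $f$ be a bijection as in the theorem. We may assume that the
programs are flat. We may also assume that they have no private predicates in
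common, because otherwise we can connect each of them with a renamed copy
of~$\Pi_2$.

For an input $I$, define $U$ and $e$ as in Step~3 of Section~\ref{ssec:l4},
now in the standard interpretation. By safety, the arguments of atoms in
stable models for $I$ belong to $U$, and $e$ maps the stable models of $\Pi_i$
for $I$ bijectively onto its stable models for $e(I)$. Hence
$$
g(S)=e^{-1}(f(e(S)))
$$
is also a bijection from $\SM(\Pi_1)$ to $\SM(\Pi_2)$ that preserves visible
parts. Its inverse is obtained from $f^{-1}$ in the same way.

We compute $g(S)$ by a finite sequence of definitions. The rules
$$
u(X)\ar X=Y+\num0,\qquad u(X)\ar X=c,\qquad u(X)\ar p(\dots,X,\dots),
$$
for $c\in C$ and input predicates $p$, define $U$. In all subsequent rules we
add $u(X)$ to the body for every variable $X$, which makes them safe. The
construction in the proof of Lemma~5(c) then defines any relation that is
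first-order definable over~$U$. Using it and~(\ref{rank}), define a predicate
\emph{code} that holds for the G\"odel numbers of the atoms in $e(S)$. Apply
(H3) to the relation ``$S\in\SM(\Pi_1)$ and $n\in f(S)$,'' and express $R_0$
and $R_1$ by comparisons using (R4). The rules
$$
v(M)\ar R_0(M,N)\land\mathit{code}(N),\qquad v(M)\ar R_1(M,N)\land\no v(N)
$$
form a definition, because $R_1$ has no infinite path. They compute the
set~(\ref{borel}) for $e(S)$. For each private predicate $q$ of $\Pi_2$, the
extent of $q$ in $g(S)$ is first-order definable from $v$ and $e$; define a
predicate $q^\circ$ with that extent.

Let $\Delta_1$ be the union of all these definitions, and let $\Lambda_1$
consist of the rules $q(\bV)\ar q^\circ(\bV)$. Construct $\Delta_2$ and
$\Lambda_2$ from $f^{-1}$ symmetrically, with different auxiliary predicates.
The programs
$$
\Pi_1\cup\Delta_1\cup\Lambda_1\cup\Delta_2
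\qquad\hbox{and}\qquad
\Pi_2\cup\Delta_2\cup\Lambda_2\cup\Delta_1
$$
are safe, and they are obtained from $\Pi_1$ and $\Pi_2$ by definition steps.
They have the same stable models: the unions of a set $S\in\SM(\Pi_1)$, the
set $g(S)$, the atoms that $\Delta_1$ computes from $S$, and the atoms that
$\Delta_2$ computes from $g(S)$. By Theorem~1 they are connected by a
conversion.

\subsection{Proof of the Corollary}

One direction follows from the proposition. For the other, call the set of
stable models of $\Pi_i$ with a given visible part a \emph{fiber}.
Corresponding fibers of the two programs have the same countable cardinality.
Apply (H2) to the relation between visible parts and stable models of $\Pi_i$.
Label each stable model by the least index of a relation that covers it. This
labeling is $\Delta^1_1$, and it is injective on each fiber. By (H1), the
condition that a given label occurs in a given fiber is $\Delta^1_1$.
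Therefore the position of a stable model in its fiber, in the order of labels,
is a $\Delta^1_1$ function. Matching stable models with the same visible part
and the same position gives the bijection required by Theorem~3.

\section{Fewer Transformations Are Incomplete}\label{sec:limits}

\noindent{\bf Theorem 4.} \emph{Even if there are no input predicates,
Theorem~1 becomes false if
\begin{itemize}
\item[(a)] definitions are restricted to a $\Sigma^1_1$ set of definitions,
for instance to a decidable set, or
\item[(b)] any one of the four kinds of steps is omitted, or
\item[(c)] the safety assumption is dropped.
\end{itemize}}

\noindent\emph{Proof.}
(a) Provability in \HTA\ is $\Delta^1_1$, so the restricted relation
$\approx$ is $\Sigma^1_1$. But the absence of stable models is $\Pi^1_1$-hard,
as it is for programs with function symbols (Marek et al.\ 1994). Indeed,
express a recursively enumerable relation $R$ by comparisons. The safe program
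$$
\begin{array}{l}
\{s(N)\},\qquad a\ar s(N),\qquad t(M)\ar R(M,N)\land s(N),\\
\ar\no a,\qquad\ar s(M)\land\no t(M)
\end{array}
$$
has a stable model iff $R$ has an infinite path. So some safe program without
stable models cannot be converted into the constraint with the empty body.

(b) Definitions are needed by (a).

Without unfolding, the empty program cannot be converted into $\ar p$. The
other steps preserve the existence of a set of atoms that contains $p$ and
satisfies all rules classically. (After a definition step, make all new atoms
true.)

Without deduction, the empty program cannot be converted into $p\ar p$.
Redefine $L(\Pi,S)$ as the set of atoms that have a possibly infinite proof
tree. The proof of the proposition applies to this variant for the other three
kinds of steps, if applications of rules are merged starting from the root.
The set $\{p\}$ is stable in this sense for $p\ar p$, but not for the empty
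program.

Without double negation, rule~(\ref{ce2}) cannot be added to~(\ref{ce1}). Here
we adapt the argument of Lifschitz (2021, Section~6). Each program $\Pi$ in
such a conversion would have a unique stable model $S$. Fix a nonprincipal
ultrafilter on the natural numbers, and let $S^*$ be the ultrapower of $S$, a
set of atoms over the ultrapower of the standard interpretation. Let $H$ be
the set $L(\Pi,S^*)$, computed for the flat form of $\Pi$ over that larger
domain. It is the least subset of $S^*$ such that the Kripke model with
constant domain and the worlds $H$, $S^*$ satisfies $\tau^*\Pi$. Since \HTA\
is sound for these models, deduction preserves~$H$. Unfolding preserves it as
in the proof of the proposition, and definition steps do not affect its
visible part. For program~(\ref{ce1}), $H$ contains $p(n)$ only for
standard~$n$. After adding~(\ref{ce2}), it contains $p(n)$ for all
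nonnegative~$n$.

(c) Consider the program
$$
\begin{array}{l}
i(N),\qquad c(X,\num0)\ar\no i(X),\qquad l(N)\ar c(X,N),\\
c(Y,N+\num1)\ar c(X,N)\land X<Y\land\no i(Y).
\end{array}
$$
There are arbitrarily long chains of non-numerals, so adding
$l(N)\ar N\ge\num0$ does not change its stable model. A conversion, together
with its proofs in \HTA, mentions finitely many symbolic constants. All its
steps remain sound if the other symbolic constants are removed from the
domain. Over that smaller domain the two programs have different stable
models.\hfill$\Box$

\section{Future Work}\label{sec:future}

The conversions constructed above pass through unsafe programs, and the proof
gives no bound on their length. Can two equivalent terminating programs always
be connected through terminating programs? A related question is how to search
for short conversions. A tool for checking them could leave deduction steps to
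an existing verifier of strong equivalence. Apart from the facts about the
order used in (E4) and (E5), the other steps in Theorem~2 have syntactic side
conditions.

The example in Theorem~4(c) depends on the absence of any step expressing that
there are infinitely many symbolic constants. It would be interesting to find
a natural fifth transformation that makes Theorem~1 true for all programs.

Finally, Lemma~3 relies on the fact that the reduct of a mini-\gringo\ program
without constraints has a least model. Disjunctive rules and nonmonotone
recursive aggregates do not have this property, and they may call for
transformations of other kinds.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aravindan, C. and Dung, P. M. 1995. On the correctness of unfold/fold
transformation of normal and extended logic programs. \emph{Journal of Logic
Programming} 24.
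\item Blair, H., Marek, V., and Schlipf, J. 1995. The expressiveness of
locally stratified programs. \emph{Annals of Mathematics and Artificial
Intelligence} 15.
\item Brass, S. and Dix, J. 1997. Characterizations of the disjunctive stable
semantics by partial evaluation. \emph{Journal of Logic Programming} 32.
\item Burstall, R. and Darlington, J. 1977. A transformation system for
developing recursive programs. \emph{Journal of the ACM} 24.
\item Fandinno, J., Glinzer, C., Hansen, Z., Heuer, J., Lierler, Y.,
Lifschitz, V., Schaub, T., and Stolzmann, T. 2025. {\sc anthem} 2.0: Automated
reasoning for answer set programming. arXiv:2507.11704.
\item Fandinno, J., Hansen, Z., Lierler, Y., Lifschitz, V., and Temple, N.
2023. External behavior of a logic program and verification of refactoring.
\emph{Theory and Practice of Logic Programming} 23.
\item Fandinno, J. and Lifschitz, V. 2023. Omega-completeness of the logic of
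here-and-there and strong equivalence of logic programs. In \emph{Proceedings
of KR}.
\item Fandinno, J., Lifschitz, V., L\"uhne, P., and Schaub, T. 2020. Verifying
tight logic programs with {\sc anthem} and {\sc vampire}. \emph{Theory and
Practice of Logic Programming} 20. arXiv:2008.02025.
\item Gaifman, H. and Dimitracopoulos, C. 1982. Fragments of Peano's
arithmetic and the MRDP theorem. In \emph{Logic and Algorithmic}.
L'Enseignement Math\'ematique.
\item Halbach, V., Leitgeb, H., and Welch, P. 2003. Possible-worlds semantics
for modal notions conceived as predicates. \emph{Journal of Philosophical
Logic} 32.
\item Hodges, W. 1993. \emph{Model Theory}. Cambridge University Press.
\item Janhunen, T. 2006. Some (in)translatability results for normal logic
programs and propositional theories. \emph{Journal of Applied Non-Classical
Logics} 16.
\item Kreisel, G., Shoenfield, J., and Wang, H. 1960. Number theoretic
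concepts and recursive well-orderings. \emph{Archiv f\"ur mathematische Logik
und Grundlagenforschung}~5.
\item Kuroda, S. 1951. Intuitionistische Untersuchungen der formalistischen
Logik. \emph{Nagoya Mathematical Journal} 2.
\item Lierler, Y. 2019. Strong equivalence and program structure in arguing
essential equivalence between logic programs. arXiv:1901.09127.
\item Lifschitz, V. 2021. Here and there with arithmetic. \emph{Theory and
Practice of Logic Programming} 21. arXiv:2108.03187.
\item Lifschitz, V., Pearce, D., and Valverde, A. 2001. Strongly equivalent
logic programs. \emph{ACM Transactions on Computational Logic} 2.
\item Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In
\emph{Proceedings of ICLP}.
\item Lloyd, J. and Topor, R. 1984. Making Prolog more expressive.
\emph{Journal of Logic Programming} 1.
\item Marek, V., Nerode, A., and Remmel, J. 1994. The stable models of a
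predicate logic program. \emph{Journal of Logic Programming} 21.
\item Moschovakis, Y. 2009. \emph{Descriptive Set Theory}, second edition.
American Mathematical Society.
\item Park, D. 1969. Fixpoint induction and proofs of program properties.
\emph{Machine Intelligence} 5.
\item Pettorossi, A. and Proietti, M. 2000. Perfect model checking via
unfold/fold transformations. In \emph{Computational Logic---CL 2000}.
\item Pettorossi, A. and Proietti, M. 2008. Totally correct logic program
transformations via well-founded annotations. \emph{Higher-Order and Symbolic
Computation} 21.
\item Przymusinski, T. 1988. On the declarative semantics of deductive
databases and logic programs. In \emph{Foundations of Deductive Databases and
Logic Programming}. Morgan Kaufmann.
\item Roychoudhury, A., Narayan Kumar, K., Ramakrishnan, C. R., and
Ramakrishnan, I. V. 2002. Beyond Tamaki-Sato style unfold/fold transformations
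for normal logic programs. \emph{International Journal of Foundations of
Computer Science} 13.
\item Simpson, S. 2009. \emph{Subsystems of Second Order Arithmetic}, second
edition. Cambridge University Press.
\item Tamaki, H. and Sato, T. 1984. Unfold/fold transformation of logic
programs. In \emph{Proceedings of ICLP}.
\item Yablo, S. 1993. Paradox without self-reference. \emph{Analysis} 53.
\item Zhu, H. 1994. How powerful are folding/unfolding transformations?
\emph{Journal of Functional Programming} 4.
\end{list}

\end{document}
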